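# Optimal Candidate Lists from k-Labelsets for Cost-Sensitive Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Labelset methods for multi-label classification learn $k$ of the $K$ labels at a time, but their predictions are judged as a whole. We determine how much this loses for methods that build a list of candidates from the marginal distributions of the $k$-labelsets and then choose the candidate of least expected cost. Fix $k\ge2$ and $s>0$, and let $K$ grow. With $K^s$ candidates, the optimal worst-case regret under both Jaccard and F1 loss is $\Theta(1/(k^2+k\sqrt s))$. With a number of candidates that tends to infinity but is $o(K)$, the optimal Jaccard regret tends to an explicit constant $\varepsilon_k$, equal to $1/(k+1)^2$ for even $k$. A progressive algorithm attains $\varepsilon_k+\eta$ from $O(K)$ adaptively chosen random labelsets, in time linear in $K$, with a list whose size does not depend on $K$. Its constants are exponential in a polynomial of $k/\eta$. Up to a factor that depends on the cost, the same list serves every regular cost, a class of monotone functions of the confusion counts. No assumption is made on label dependence.

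**Keywords:** multi-label classification, cost-sensitive learning, labelset, regret, list decoding

## 1. Introduction

In multi-label classification (MLC), an instance may carry any subset of $K$ labels. Applications judge a predicted subset by different criteria, such as Hamming, F1, Jaccard or subset 0/1 loss. Cost-sensitive multi-label classification (CSMLC) asks for methods that adapt to the criterion at hand.

Labelset methods are a popular way to exploit label correlations at a moderate price. Random $k$-labelsets (RAkEL) (Tsoumakas and Vlahavas, 2007) learns small groups of $k$ labels and combines them by voting. Wu and Lin (2017) sought a CSMLC method that is both general and efficient. Their method, progressive random $k$-labelsets (PRAkEL), passes the cost to each group through a *reference label vector* that is updated as training proceeds.

The guarantees of PRAkEL bound the training cost by the costs of the sub-problems. They do not compare the result with the Bayes-optimal prediction, and $k$ is chosen by validation. A basic question thus remains: how close to optimal can a prediction assembled from $k$-labelsets be?

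We answer this question for a two-stage design. The first stage builds a list of candidates from the marginal distributions of the $k$-labelsets. The second stage chooses among them by solving one cost-sensitive multi-class problem. Table 1 summarizes the optimal regret when the marginals are known and the choice is optimal.

| Number of candidates | Jaccard loss | F1 loss |
|---|---|---|
| One (as in voting) | at least $1/16$ | at least $1/16$ |
| Tending to infinity, but $o(K)$ | exactly $\varepsilon_k\sim1/k^2$ | $(2+O(k^{-1/2}))/k^2$ |
| $K^s$, for fixed $s>0$ | $\Theta(1/(k^2+k\sqrt s))$ | $\Theta(1/(k^2+k\sqrt s))$ |

Table 1: Optimal worst-case regret for fixed $k\ge2$ as $K\to\infty$.

Here

$$
\varepsilon_k=\frac1{\gamma_k(k+1)^2},\qquad
\gamma_k=\begin{cases}1&k\text{ even},\\ \cos^2\frac{\pi}{2k+2}&k\text{ odd}.\end{cases}\tag{1}
$$

For instance, $\varepsilon_3\approx0.073$, $\varepsilon_4=0.04$ and $\varepsilon_9\approx0.010$. So a larger fixed $k$ does not rescue voting, but it reduces the regret quadratically once a short list is allowed. Enlarging the list even to $K^{k^2}$ candidates gains only a constant factor.

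The upper bounds hold for all *regular* costs, defined in Section 2, and the lists do not depend on the cost. Section 4 constructs the lists, using progressively updated reference vectors and random labelsets. For fixed $k$ and accuracy, the short list is built in time linear in $K$. Section 5 proves the matching lower bounds.

## 2. Problem Setup

We identify a vector in $\mathcal Y=\{0,1\}^K$ with a subset of $\mathcal L_K=\{1,\dots,K\}$, and write $\oplus$ for symmetric difference. An example $(\mathbf x,\mathbf y,\mathbf c)$ consists of an instance, a label vector and a cost function $\mathbf c\colon\mathcal Y\to\mathbb R_{\ge0}$. Except in Corollary 10, we fix $\mathbf x$ and let $p$ be the conditional distribution of $\mathbf y$, which is arbitrary. The *$k$-marginals* of $p$ are the distributions of $\mathbf y[S]$ over all $k$-labelsets $S$. Throughout, $2\le k\le K$.

A prediction $\mathbf b$ has $\mathrm{FP}(\mathbf y,\mathbf b)=|\mathbf b\setminus\mathbf y|$ false positives and $\mathrm{FN}(\mathbf y,\mathbf b)=|\mathbf y\setminus\mathbf b|$ false negatives. Their sum is the Hamming distance $d(\mathbf y,\mathbf b)$. With the convention $0/0=0$, we consider

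- Hamming loss, $L_H=d(\mathbf y,\mathbf b)/K$;
- Jaccard loss, $L_J=d(\mathbf y,\mathbf b)/|\mathbf y\cup\mathbf b|$;
- F1 loss, $L_F=d(\mathbf y,\mathbf b)/(|\mathbf y|+|\mathbf b|)$;
- subset 0/1 loss, $L_{0/1}=[\![\mathbf y\ne\mathbf b]\!]$.

To treat these together, we measure the errors that $\mathbf b$ adds to those of a competitor $\mathbf a$. Define

$$
X=\big(\mathrm{FP}(\mathbf y,\mathbf b)-\mathrm{FP}(\mathbf y,\mathbf a)\big)_++\big(\mathrm{FN}(\mathbf y,\mathbf b)-\mathrm{FN}(\mathbf y,\mathbf a)\big)_+,
\qquad
\Delta(\mathbf y;\mathbf b,\mathbf a)=\frac{X}{d(\mathbf y,\mathbf a)+X}.
$$

A cost $\mathbf c$ is *$\Lambda$-regular* at $\mathbf y$ if $\mathbf c(\mathbf b)-\mathbf c(\mathbf a)\le\Lambda\,\Delta(\mathbf y;\mathbf b,\mathbf a)$ for all $\mathbf a,\mathbf b$.

**Lemma 1** *Hamming, Jaccard and subset 0/1 loss are 1-regular, and F1 loss is 2-regular. More generally, let $\mathbf c\in[0,1]$ be a nondecreasing function of $(\mathrm{FP},\mathrm{FN})$ such that the $i$-th error always adds at most $\lambda/i$. Then $\mathbf c$ is $(1+\lambda)$-regular.*

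**Proof** See Appendix A. ■

Convex combinations of regular costs are regular, so the composite loss of Wu and Lin (2017) is covered. Ranking loss is not regular with a constant independent of $K$, and we do not treat it.

A *$(k,N)$-method* is a possibly randomized map from the $k$-marginals of $p$ to a list $\mathcal B\subseteq\mathcal Y$ of at most $N$ candidates. It may depend on the loss, and its running time is unrestricted. For example, RAkEL with ideal base classifiers is a $(k,1)$-method. The optimal regret is

$$
\mathrm{Reg}_L(K,k,N)=\inf_{(k,N)\text{-methods}}\ \sup_p\Big(\mathrm E_{\mathcal B}\min_{\mathbf b\in\mathcal B}\mathrm E_pL(\mathbf y,\mathbf b)-\min_{\mathbf a\in\mathcal Y}\mathrm E_pL(\mathbf y,\mathbf a)\Big).
$$

Our main result is the following.

**Theorem 2** *Fix $k\ge2$ and let $K\to\infty$.*

*(a) There are absolute constants $c_1,c_2>0$ such that, for $L\in\{L_J,L_F\}$ and every fixed $s>0$,*

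$$
\frac{c_1}{k^2+k\sqrt s}\le\liminf\mathrm{Reg}_L(K,k,K^s)\le\limsup\mathrm{Reg}_L(K,k,K^s)\le\frac{c_2}{k^2+k\sqrt s}.
$$

*(b) If $N\to\infty$ and $N=o(K)$, then $\mathrm{Reg}_L(K,k,N)\to\varepsilon_k$ for $L\in\{L_J,L_{0/1}\}$. For $L=L_F$, all limit points lie between $(2-O(k^{-1/2}))/k^2$ and $2\varepsilon_k$.*

## 3. Related Work

General CSMLC methods include probabilistic classifier chains (Dembczynski et al., 2010), the condensed filter tree (Li and Lin, 2014) and PRAkEL. We take the idea of a progressively updated reference vector from PRAkEL. Generating candidates and then scoring them is also an established design (Doppa et al., 2014; Li et al., 2019).

A second line of work studies the statistics needed for one particular loss. F1 loss can be minimized exactly from the joint probabilities of each label and the size $|\mathbf y|$ (Dembczynski et al., 2011). Waegeman et al. (2014) analyze the worst-case F1 regret of simpler rules. For Jaccard loss, Zhang (2026) shows that exactly calibrated convex surrogates need exponential dimension. That work also gives a polynomial-time rule with regret at most $3-2\sqrt2\approx0.172$, and surrogates with arbitrarily small regret whose decoder may search all of $\mathcal Y$. Given complete label vectors, the Jaccard median has an approximation scheme (Chierichetti et al., 2010). These positive results use statistics that involve all $K$ labels at once.

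Recovering a short list of global vectors from local views is studied for direct product codes (Impagliazzo et al., 2010; Dinur et al., 2019) and in semi-verified learning (Meister and Valiant, 2018). There, a planted vector is recovered up to a small fraction of its $K$ coordinates. Such accuracy does not control F1 or Jaccard loss on sparse label vectors, and our setting has no planted vector.

Our proofs use several classical ideas. Chebyshev polynomials govern what low-order marginals reveal in approximate inclusion–exclusion (Linial and Nisan, 1990). Confining the relevant items to a few small sets, each described by a short sequence of choices, is the container idea of Kleitman and Winston (1982). We also use the step of Frank and Wolfe (1956), the perceptron argument of Novikoff (1962), and nets in the spirit of Frieze and Kannan (1999). Interpolation at the squares and a few extra nodes follows Špalek (2008).

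In summary, earlier work designs decoders or loss-specific statistics. We know of no published result that determines the best regret attainable by candidate lists from $k$-labelsets.

## 4. Proposed Method

The main difficulty is one of scale. A regular cost is sensitive to errors relative to $d(\mathbf y,\mathbf a)$, which is unknown and may be anywhere between $0$ and $K$. Our method handles all scales with a number of candidates that does not depend on $K$.

### 4.1. Framework

Given a reference vector $\tilde{\mathbf y}$, let $z_l=[\![\mathbf y[l]\ne\tilde{\mathbf y}[l]]\!]$, and let $\mathcal E_R$ be the event $\sum_lz_l\le R$. For a nonempty $B\subseteq\mathcal L_K$, define

$$\psi_B(\mathbf y)=\frac1{|B|}\sum_{l\in B}(2z_l-1).$$

We need two notions.

- A set $H\subseteq\mathcal L_K$ is an *$(R,\mu)$-container* if $\Pr(z_l=1,\ \mathcal E_R)\le\mu$ for every $l\notin H$.
- A *$\delta$-net* for $H$ is a set of label vectors with the following property. For every $\mathbf a'$ that agrees with $\tilde{\mathbf y}$ outside $H$, it contains a $\mathbf b$ with $\mathrm E\,\xi\le\delta|H|$, where

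$$
\xi=|\mathrm{FP}(\mathbf y,\mathbf b)-\mathrm{FP}(\mathbf y,\mathbf a')|+|\mathrm{FN}(\mathbf y,\mathbf b)-\mathrm{FN}(\mathbf y,\mathbf a')|.\tag{2}
$$

A container holds the labels on which the reference may be worth changing, and a net lists representative ways of changing them. We shall see that the right change is either a good prediction or a good direction in which to move the reference. Algorithm 1 tries both.

---

**Algorithm 1:** Building the candidate list

**Parameter:** $k\ge2$ and $\eta\in(0,1]$. Set $\alpha=\eta/8$, $C=3k^2/\alpha$ and $\delta=\alpha^2/(10C)$.

**Output:** The list $\mathcal B$ produced by Expand$(0,0)$.

Expand$(\phi,i)$, where $\phi$ is a real function on $\mathcal Y$:

1. Estimate $\mathrm E[(2\mathbf y[l]-1)\phi]$ within $1/2$ for every $l$. Set $\tilde{\mathbf y}[l]=1$ if and only if the estimate is positive. Add $\tilde{\mathbf y}$ to $\mathcal B$.
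2. Compute the sets $H_0,H_1,\dots$ of Section 4.2, using the polynomial $P_k$.
3. Compute a $\delta$-net for each of these sets.
4. Add every member $\mathbf b$ of these nets to $\mathcal B$. If $\mathbf b\ne\tilde{\mathbf y}$ and $i<\lfloor8/\alpha\rfloor$, call Expand$(\phi+\psi_{\mathbf b\oplus\tilde{\mathbf y}},\,i+1)$.

---

### 4.2. Containers and Nets

The constant $\varepsilon_k$ comes from one polynomial. Let $T_n$ be the Chebyshev polynomial of degree $n$, and put

$$
Q(\theta)=\sin^2\!\big((k+1)\arcsin\sqrt{\gamma_k\theta}\big)=\frac{1-T_{k+1}(1-2\gamma_k\theta)}2,
$$

$$
P_k(\theta)=\varepsilon_k\frac{Q(\theta)-\theta}{\theta(1-\theta)},\qquad
\Phi(z,\theta)=\varepsilon_k+(z-\theta)P_k(\theta).
$$

**Lemma 3** *$P_k$ is a polynomial of degree $k-1$ with $|P_k|\le1$ on $[0,1]$. Moreover, $\Phi\ge0$ on $\{0,1\}\times[0,1]$, and $\Phi(1,0)=1$.*

**Proof** By (1), $Q(0)=0$ and $Q(1)=1$, so $P_k$ is a polynomial. We have

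$$
\Phi(1,\theta)=\varepsilon_k\frac{Q(\theta)}\theta,\qquad\Phi(0,\theta)=\varepsilon_k\frac{1-Q(\theta)}{1-\theta}.\tag{3}
$$

Since $|T_n'|\le n^2=T_n'(1)$ on $[-1,1]$, we have $|Q'|\le1/\varepsilon_k=Q'(0)$ on $[0,1]$. Thus both expressions in (3) lie in $[0,1]$, and the first equals $1$ at $\theta=0$. Their difference is $P_k$. ■

Now let $P$ be any polynomial of degree at most $k-1$ with $|P|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|P'|\le2k^2$ there. We generate sets of labels progressively. Let $H_0=\mathcal L_K$, and let $w_1$ be the uniform distribution on it. For $t=1,\dots,\lfloor4k^2/\alpha^2\rfloor+1$, define

$$
\theta_t=\sum_lw_t[l]z_l,\qquad g_t[l]=\mathrm E[(z_l-\theta_t)P(\theta_t)].
$$

Estimate each $g_t[l]$ within $\alpha$, and let $H_t$ consist of the labels whose estimate exceeds $2\alpha$. Stop if $H_t$ is empty. Otherwise set

$$w_{t+1}=(1-\beta)w_t+\beta\,\mathrm{Unif}(H_t),\qquad\beta=\alpha/(2k^2).$$

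**Lemma 4** *Let $\alpha\in(0,1)$ and $C=3k^2/\alpha$, and suppose the estimates have the stated accuracy. For every $R>0$ there is a $t\ge0$ such that $|H_t|\le CR$ and, unless $t=0$,*

$$
\theta_t\le1/C\ \text{ on }\mathcal E_R,\qquad g_t[l]\le3\alpha\ \text{ for all }l\notin H_t.
$$

*If $P=P_k$, this $H_t$ is an $(R,\varepsilon_k+4\alpha)$-container.*

**Proof** Let $\Psi$ be an antiderivative of $P$. If $H_t$ is nonempty, then $g_t>\alpha$ on $H_t$, and $|\theta_{t+1}-\theta_t|\le\beta$. By Taylor's theorem,

$$
\mathrm E\Psi(\theta_{t+1})-\mathrm E\Psi(\theta_t)\ge\beta\alpha-k^2\beta^2=\frac{\alpha^2}{4k^2}.
$$

Since $\Psi$ varies by at most $1$ on $[0,1]$, the procedure reaches an empty set.

Take the first $t$ with $|H_t|\le CR$. If $t=0$, no label lies outside $H_t$ and we are done. Otherwise $w_t$ is a mixture of uniform distributions on sets larger than $CR$. Hence $w_t[l]\le1/(CR)$ for all $l$, and $\theta_t\le1/C$ on $\mathcal E_R$. The bound on $g_t$ follows from the definition of $H_t$.

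Finally, let $P=P_k$. The function $\Phi(1,\cdot)$ is $3k^2$-Lipschitz, so $\Phi(1,\theta_t)\ge1-\alpha$ on $\mathcal E_R$. As $\Phi\ge0$, every $l\notin H_t$ satisfies

$$
(1-\alpha)\Pr(z_l=1,\ \mathcal E_R)\le\mathrm E\,\Phi(z_l,\theta_t)\le\varepsilon_k+3\alpha.
$$

The probability is therefore at most $\varepsilon_k+4\alpha$. ■

The procedure never uses $R$, so one short sequence of sets serves all scales. Inside a container, pairs of labels suffice.

**Lemma 5** *Let $\delta\in(0,1]$, $\tau=1/\lceil25/\delta^2\rceil$ and $m\ge1$. Draw $m$ pivots $j$ independently and uniformly from $H$. Suppose that $\mathrm E[\mathbf y[l]\mathbf y[j]]$ is known within $\tau$ for each pivot $j$ and each $l\in H$. In time $K\exp(O(m^2\log(1/\tau)))$, one can compute a set of size $\exp(O(m^2\log(1/\tau)))$ that is a $\delta$-net for $H$ with probability at least $1-2/(\tau\sqrt m)$. From exact 2-marginals, a $\delta$-net of size bounded in terms of $\delta$ can be chosen deterministically.*

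**Proof** See Appendix A. ■

### 4.3. Updating Reference Label Vectors

For the analysis, fix a competitor $\mathbf a$ and write $D=d(\mathbf y,\mathbf a)$. Let $\rho$ be the least integer with $\Pr(D\le\rho)\ge\alpha$, and let $\mathcal C$ be the event $D\le\rho$. Thus $\Pr(\mathcal C)\ge\alpha>\Pr(D<\rho)$.

**Lemma 6** *Let $d_0=d(\tilde{\mathbf y},\mathbf a)\ge1$ and $R=d_0/\alpha$, and let $H$ be an $(R,\mu)$-container. Let $\mathbf a'$ agree with $\mathbf a$ on $H$ and with $\tilde{\mathbf y}$ elsewhere. If $\mathbf b$ satisfies $\mathrm E\,\xi\le\alpha d_0/10$ in (2), then at least one of the following holds:*

*(i) $\mathrm E\,\Delta(\mathbf y;\mathbf b,\mathbf a)\le\mu+3\alpha$;*

*(ii) $\rho<d_0/10$, the set $B=\mathbf b\oplus\tilde{\mathbf y}$ is nonempty, and $\mathrm E[\psi_B\mid\mathcal C]\ge1/2$.*

**Proof** Let $Z=\mathbf a\oplus\mathbf a'$, which is disjoint from $H$, and let $e=\sum_{l\in Z}z_l$. Within $Z$, the vector $\mathbf a'$ is wrong on $e$ labels and $\mathbf a$ is wrong on the others. Hence

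$$X\le e+\xi,\qquad D+e\ge|Z|,\qquad e\le d_0.$$

Suppose first that $\max(|Z|,\rho)\ge d_0/10$. Outside the event $D<\rho$ we have $D+e\ge d_0/10$, and so

$$
\Delta\le\frac{e+\xi}{D+e+\xi}\le\frac e{D+e}+\frac{10\xi}{d_0}.
$$

The last term has mean at most $\alpha$. The term $e/(D+e)$ vanishes if $Z$ is empty. Otherwise, on $\mathcal E_R$ it is at most $e/|Z|$, which contributes at most $\mu$ by the container property. Off $\mathcal E_R$ we have $D>R-d_0$, so it is at most $d_0/(D+d_0)\le\alpha$. Adding $\Pr(D<\rho)<\alpha$ gives (i).

Suppose next that $|Z|$ and $\rho$ are both less than $d_0/10$. Then

$$
x:=\mathrm E[d(\mathbf y,\tilde{\mathbf y})\mid\mathcal C]\ge\frac{9d_0}{10},\qquad
x':=\mathrm E[d(\mathbf y,\mathbf b)\mid\mathcal C]\le\rho+|Z|+\frac{\mathrm E\,\xi}\alpha\le\frac{3d_0}{10}.
$$

Thus $B$ is nonempty, and $|B|\le x+x'$ by the triangle inequality. Since $|B|\psi_B=d(\mathbf y,\tilde{\mathbf y})-d(\mathbf y,\mathbf b)$, we get $\mathrm E[\psi_B\mid\mathcal C]\ge(x-x')/(x+x')\ge1/2$. ■

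Alternative (ii) incurs no regret, so the term $\mu$ is paid only once. It remains to show that (ii) cannot occur too often.

**Lemma 7** *Let $\phi_0=0$ and $\phi_{i+1}=\phi_i+\psi_{B_i}$ for $0\le i<n$, where $\psi_{B_i}$ uses the reference obtained from $\phi_i$ by step 1 of Algorithm 1. If $\mathrm E[\psi_{B_i}\mid\mathcal C]\ge1/2$ for all $i<n$, then $n\le8/\alpha$.*

**Proof** Step 1 ensures $\mathrm E[(2z_l-1)\phi_i]\le1/2$ for every $l$, so $\mathrm E[\psi_{B_i}\phi_i]\le1/2$. As $|\psi_{B_i}|\le1$, induction gives $\mathrm E\phi_n^2\le2n$. On the other hand, $\mathrm E\phi_n^2\ge\Pr(\mathcal C)\,\mathrm E[\phi_n\mid\mathcal C]^2\ge\alpha n^2/4$. ■

### 4.4. Analysis of Regret and Time Complexity

All the required estimates can be read from random $k$-labelsets. We allow an inexact table of $k$-marginals, each within total variation distance $\tau_0$ of the truth.

**Lemma 8** *Let $\theta=\sum_lw[l]z_l$ for a distribution $w$, and let $P$ be as in Section 4.2. For each $l$, let $\chi_l\in[-1,1]$ be a function of $\mathbf y[l]$. By reading $mK$ random labelsets from the table, one can estimate all $K$ numbers $\mathrm E[\chi_lP(\theta)]$ with expected maximum error at most $2^{O(k)}(m^{-1/2}+\tau_0)$.*

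**Proof** See Appendix A. ■

**Theorem 9** *For every $k\ge2$ and $\eta\in(0,1]$, there are $N_0=\exp(\mathrm{poly}(k/\eta))$ and $\tau_0=2^{-O(k)}\eta^{O(1)}$ with the following property. Given $k$-marginals of accuracy $\tau_0$, Algorithm 1 reads at most $N_0K$ of them, uses at most $N_0K$ arithmetic operations, and returns at most $N_0$ candidates. For every $p$ and every $\mathbf a\in\mathcal Y$,*

$$
\mathrm E_{\mathcal B}\min_{\mathbf b\in\mathcal B}\mathrm E_p\,\Delta(\mathbf y;\mathbf b,\mathbf a)\le\varepsilon_k+\eta.
$$

**Proof** Say that a call of Expand *succeeds* if its own estimates have the required accuracy and its own nets are $\delta$-nets.

The function $\phi$ is a sum of at most $8/\alpha$ terms of the form $2\theta-1$, so Lemma 8 implements step 1. It also implements step 2, because $g_t[l]$ is $\mathrm E[z_lP_k(\theta_t)]$ minus the $w_t$-average of these numbers. Take $m=2^{O(k)}\mathrm{poly}(1/\eta)$ in Lemma 8, $m=\mathrm{poly}(k/\eta)$ in Lemma 5, and $\tau_0$ small enough. By Markov's inequality and a union bound, each call then succeeds with probability at least $1-\alpha^2/9$, given its arguments.

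Every call has $\exp(\mathrm{poly}(k/\eta))$ children, and the depth is at most $8/\alpha$. This gives the bounds on size and time, whether or not the calls succeed.

Now follow one path from the root, stopping if a call fails. If the current reference equals $\mathbf a$, we have a candidate with $\Delta=0$. Otherwise put $R=d_0/\alpha$. Lemma 4 supplies an $(R,\varepsilon_k+4\alpha)$-container of size at most $CR$. Its net contains a $\mathbf b$ with $\mathrm E\,\xi\le\delta CR=\alpha d_0/10$, so Lemma 6 applies. In case (i), $\mathrm E\Delta\le\varepsilon_k+7\alpha$ and we stop. In case (ii), we move to the child given by $\mathbf b$.

By Lemma 7, case (ii) cannot occur at all the depths $0,\dots,\lfloor8/\alpha\rfloor$. The path meets a failed call with probability at most $(8/\alpha+1)\alpha^2/9\le\alpha$. Since $\Delta\le1$, the total is at most $\varepsilon_k+8\alpha$. ■

We now return to the learning problem. Run Algorithm 1 on estimated conditional marginals, with one random seed shared by all instances. Denote the candidates, repeated if necessary, by $\mathbf b_1(\mathbf x),\dots,\mathbf b_{N_0}(\mathbf x)$. Train a multi-class classifier $h'$ with the costs $\mathbf c'(i)=\mathbf c(\mathbf b_i(\mathbf x))$, and predict $h(\mathbf x)=\mathbf b_{h'(\mathbf x)}(\mathbf x)$. Let $\mathrm{reg}(h)$ and $\mathrm{reg}'(h')$ be the expected costs in excess of the Bayes costs of the two problems.

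**Corollary 10** *Suppose that $\mathbf c$ is integrable and almost surely $\Lambda$-regular at $\mathbf y$. Suppose also that the estimated $k$-marginals have accuracy $\tau_0$ outside a set of instances of probability $\zeta$. Then, in expectation over the seed,*

$$\mathrm{reg}(h)\le\Lambda(\varepsilon_k+\eta+\zeta)+\mathrm{reg}'(h').$$

**Proof** Let $\mathbf a(\mathbf x)$ be a Bayes-optimal prediction. Then

$$\mathrm{reg}(h)-\mathrm{reg}'(h')=\mathrm E_{\mathbf x}\min_i\mathrm E[\mathbf c(\mathbf b_i(\mathbf x))-\mathbf c(\mathbf a(\mathbf x))\mid\mathbf x].$$

Apply regularity, and then Theorem 9, using $\Delta\le1$ on the exceptional set. ■

The labelsets that are read depend on $\mathbf x$. A cost linear in $K$ therefore requires an estimator that supplies marginals on demand, such as a nearest-neighbor estimator.

### 4.5. Longer Lists

A list of polynomial size can afford to guess individual labels. We combine such guesses with a reweighting under which every label outside a small set has norm $O(1/k)$.

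**Theorem 11** *Let $k\ge2$, let $q\ge k^2$ be an integer, and let $K$ be large enough in terms of $k$ and $q$. The exact $k$-marginals determine a list of at most $K^{700q}$ vectors with the following property. For every $p$ with these marginals and every $\mathbf a$, the list contains a $\mathbf b$ with $\mathrm E_p\Delta(\mathbf y;\mathbf b,\mathbf a)\le4/(k\sqrt q)$.*

**Proof** Put $\alpha=1/(k\sqrt q)\le1/k^2$ and $C=3k^2/\alpha$. We describe choices that lead to a good candidate, and then count all possible choices.

*The reference.* Start from $\phi=0$ and apply step 1 of Algorithm 1 with exact values. If $\rho<d_0/10$, the average of $\mathrm E[2z_l-1\mid\mathcal C]$ over $l\in\mathbf a\oplus\tilde{\mathbf y}$ is at least $1-2\rho/d_0\ge1/2$. Choose a label that attains at least this average, add $\psi_{\{l\}}$ to $\phi$, and repeat. By Lemma 7, at most $8/\alpha\le8q$ choices lead to a reference with $\rho\ge d_0/10$. We put all references in the list, so we may assume $d_0\ge1$. Let $R=d_0/\alpha$.

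*The reweighting.* Apply Lemma 4, with exact values, to

$$P(\theta)=\frac{\sin^2((k-1)\arcsin\sqrt\theta)}{(k-1)^2\theta}.$$

This polynomial has degree $k-2$. It satisfies $P(0)=1$, $0\le P\le1$ and $\theta P(\theta)\le(k-1)^{-2}$ on $[0,1]$. If the lemma gives $t=0$, then $H_0$ is already an $(R,\alpha)$-container and we go to the last step. Otherwise define

$$\langle f,f'\rangle=\mathrm E[ff'P(\theta_t)],\qquad\lambda(f)=\mathrm E[f\,[\![\mathcal E_R]\!]].$$

For linear combinations of the $z_l$, this semi-inner product is determined by the $k$-marginals. Since $P(\theta_t)\ge1-\alpha\ge1/2$ on $\mathcal E_R$, we have $\lambda(f)^2\le2\|f\|^2$. For $l\notin H_t$,

$$\|z_l\|^2=g_t[l]+\mathrm E[\theta_tP(\theta_t)]\le3\alpha+(k-1)^{-2}\le\sigma^2:=7/k^2.$$

*The container.* Let $G(v)=\{l\notin H_t:\langle v,z_l\rangle>\sigma^2\}$. Start from $v=0$ and repeatedly apply the first rule that is available.

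1. If $|G(v)|>6R/\alpha$, subtract from $v$ the average of $z_l$ over $G(v)$. This lowers $\|v\|^2$ by at least $\sigma^2$. It lowers $\lambda(v)$ by at most $\alpha/6$, because $\sum_l\lambda(z_l)\le R$.
2. If some $l\notin H_t\cup G(v)$ has $\lambda(z_l)>\alpha$, add $z_l$ to $v$. This raises $\|v\|^2$ by at most $3\sigma^2$ and raises $\lambda(v)$ by at least $\alpha$.

After $i$ additions there have been at most $3i$ subtractions, since $\|v\|^2\ge0$. Therefore

$$i\alpha/2\le\lambda(v)\le\sqrt{6i\sigma^2},$$

which gives $i\le24\sigma^2/\alpha^2=168q$. The process stops within $672q$ steps. At that point $H_t\cup G(v)$ is an $(R,\alpha)$-container of size at most $(C+6/\alpha)R$.

*The candidate.* Take a net for the container with $\delta=\alpha^2/(10(C+6/\alpha))$. Lemma 6 applies, and (ii) is excluded by our choice of reference. Hence some member of the net has $\mathrm E\Delta\le4\alpha$.

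Given the marginals, the reference is described by at most $8q$ labels. The function $v$ is described by at most $672q$ symbols, each a label or the word "subtract". The numbers of indices $t$ and of net members are bounded in terms of $k$ and $q$. Listing all outcomes gives $O_{k,q}((K+2)^{680q})$ vectors. ■

## 5. Lower Bounds

### 5.1. Hiding Labels from the Marginals

We hide a few valuable labels among many worthless ones that have the same $k$-marginals. A *disguise* of size $r$ and mass $\mu$ is a finitely supported random pair $(\theta,\mathbf u)\in[0,1]\times\{0,1\}^r$ such that $\Pr(\theta=0,\mathbf u[j]=1)=\mu$ for every $j$, and

$$
\mathrm E\Big[\theta^m\prod_{j\in S}\mathbf u[j]\Big]=\mathrm E\,\theta^{m+|S|}\qquad\text{whenever }m+|S|\le k.\tag{4}
$$

Up to order $k$, the bits of $\mathbf u$ thus look like independent coins of bias $\theta$. A disguise is *simple* if $|\mathbf u|=1$ whenever $\theta=0$.

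**Lemma 12** *For $k\ge2$ and all positive integers $r$ and $h$, there exist*

*(i) a simple disguise of size $1$ and mass $\varepsilon_k$;*

*(ii) a simple disguise of size $r$ and mass at least $1/((k+r)(k+2r))$;*

*(iii) a disguise of size $4k^2h^2$ and mass at least $c/(k^2h)$, for an absolute constant $c>0$.*

**Proof** See Appendix A. ■

**Theorem 13** *Fix $k$ and a disguise of size $r$ and mass $\mu$, and let $K\to\infty$.*

*(a) If the disguise is simple and $N=o(K)$, then $\liminf\mathrm{Reg}_{L_F}(K,k,N)\ge2r\mu/(r+1)$. If also $r=1$, the same bound holds for $L_J$ and $L_{0/1}$.*

*(b) If $r>16s$, then $\liminf\mathrm{Reg}_L(K,k,K^s)\ge\mu/4$ for $L\in\{L_J,L_F\}$.*

**Proof** Partition the labels into $A$, $U$ and $V$, with $|U|,|V|\ge K/3$. Take $|A|=\lceil\sqrt{NK}\rceil$ in (a) and $|A|=\lceil\sqrt K\rceil$ in (b). Fix $\kappa\in(0,1)$. For an $r$-subset $J$ of $A$, define $p_J$ by drawing $(\theta,\mathbf u)$ and proceeding as follows.

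- Set $\mathbf y[J]=\mathbf u$.
- Independently switch on each label of $A\setminus J$ with probability $\theta$, and each label of $U$ with probability $\kappa\theta$.
- In (a), switch on no label of $V$. In (b), switch on an independent uniform $r$-subset of $V$.

By (4), the moments of order at most $k$ do not depend on $J$, and hence neither do the $k$-marginals. Choose $J$ uniformly. The list is then independent of $J$.

We work with the scores $1-L$. The F1 score is at least the Jaccard score, which is at least the subset score. It therefore suffices to bound the F1 scores of the candidates from above.

On the event $\theta>0$, we have $|\mathbf y|=\Omega(K)$ with probability $1-o(1)$. The labels outside $U$ then contribute $o(1)$ to the F1 score $2|\mathbf y\cap\mathbf b|/(|\mathbf y|+|\mathbf b|)$. For nonempty $\mathbf b$, those in $U$ contribute at most $2|\mathbf y\cap\mathbf b\cap U|/|\mathbf b|$, whose mean is at most $2\kappa$. Hence, uniformly in $\mathbf b$ and $J$,

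$$
\mathrm E\big[(1-L_F(\mathbf y,\mathbf b))[\![\theta>0]\!]\big]\le2\kappa+o(1).\tag{5}
$$

(a) The event $\theta=0$ contributes $2\mu|\mathbf b\cap J|/(1+|\mathbf b|)$ to the expected F1 score of $\mathbf b$. Its mean over $J$ is at most $2\mu r/|A|$. Even the sum over all $N$ candidates therefore has mean $o(1)$. The prediction $J$ has expected F1 score at least $2r\mu/(r+1)$. When $r=1$, it scores at least $\mu$ under all three criteria.

(b) Now $|\mathbf y|\ge r$, so the event $\theta=0$ contributes at most

$$\frac{2\mu|\mathbf b\cap J|}{r+|\mathbf b|}+\frac{6r}K.$$

The first term is at most $\mu/4$ unless $|\mathbf b|<7r$ and $|\mathbf b\cap J|>r/8$. For a fixed $\mathbf b$, this exception has probability at most $2^{7r}(r/|A|)^{r/8}=O(K^{-r/16})$ over $J$. Since $r>16s$, with probability $1-o(1)$ no candidate is exceptional. On $\theta=0$, the prediction $J$ has Jaccard score $|\mathbf u|/(2r)$. Its expected Jaccard and F1 scores are therefore at least $\mu/2$.

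In both cases, combine these bounds with (5), let $K\to\infty$, and then let $\kappa\to0$. ■

### 5.2. Results and Discussion

**Proof of Theorem 2** For (b), the upper bounds follow from Theorem 9 and Lemma 1, since for every $\eta$ we eventually have $N\ge N_0$. The lower bounds follow from Theorem 13(a). For $L_J$ and $L_{0/1}$ use Lemma 12(i), and for $L_F$ use Lemma 12(ii) with $r=\lceil\sqrt k\rceil$.

For the upper bound in (a), suppose first that $s<700k^2$. Then $k^2+k\sqrt s\le28k^2$, and Theorem 9 suffices because $\varepsilon_k\le2/k^2$. Otherwise apply Theorem 11 with $q=\lfloor s/700\rfloor$.

For the lower bound in (a), use Lemma 12(iii) with $h=\lfloor2\sqrt s/k\rfloor+1$. This disguise has size greater than $16s$ and mass at least $c/(k^2+2k\sqrt s)$. Now apply Theorem 13(b). ■

The selection stage cannot be dropped. The next statement with $N=1$ gives the first row of Table 1.

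**Proposition 14** *For fixed $k$ and $N$, and for $L\in\{L_J,L_F,L_{0/1}\}$, we have $\liminf_{K\to\infty}\mathrm{Reg}_L(K,k,N)\ge1/(16N)$.*

**Proof** Write evaluation at $0$ of polynomials of degree at most $k$ by Lagrange interpolation at the nodes $t,1/k,2/k,\dots,1$. As $t\downarrow0$, the weights tend to $(1,0,\dots,0)$. Move the negative weights to the other side and normalize. For small $t$, this gives distributions $\pi_0$ and $\pi_1$ with equal moments up to order $k$, such that $\pi_0(\{0\})\ge1/2$ and $\pi_1(\{0\})=0$.

Let $|A|=4N$, and hide a uniform label $j\in A$. To generate $\mathbf y$, switch on one uniform label $i\in A$. Draw $\theta$ from $\pi_0$ if $i=j$, and from $\pi_1$ otherwise. Then switch on each label outside $A$ independently with probability $\kappa\theta$. The $k$-marginals do not depend on $j$, and (5) holds as before.

The event $\theta=0$ has probability $\mu\ge1/(8N)$ and forces $\mathbf y=\{j\}$. From this event, the prediction $\{j\}$ gains $\mu$. On average over $j$, the best candidate gains at most $2N\mu/|A|=\mu/2$. Let $\kappa\to0$. ■

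These lower bounds concern lists built from the marginals alone. They do not apply to methods that use cost-weighted statistics while generating predictions, as PRAkEL does in general.

## 6. Conclusion

For fixed $k\ge2$ and growing $K$, we determined the best Jaccard and F1 regret of candidate lists built from $k$-labelset marginals. It is $\Theta(1/(k^2+k\sqrt s))$ with $K^s$ candidates, and for Jaccard loss it is exactly $\varepsilon_k$ with a growing sublinear number. Progressive reference vectors and random labelsets approach this constant in time linear in $K$, with one list that serves all regular costs. The constants in Algorithm 1 are too large for direct use, and reducing them remains open.

## Appendix A. Proof

**Proof of Lemma 1** All these costs are nondecreasing in FP and FN. We may therefore replace each count of $\mathbf b$ by its maximum with the corresponding count of $\mathbf a$. Then $\mathbf b$ makes $D+X$ errors, where $D=d(\mathbf y,\mathbf a)$. Assume $X>0$.

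Hamming loss increases by $X/K\le X/(D+X)$. Subset 0/1 loss increases only if $D=0$, in which case $\Delta=1$. Jaccard loss equals $(\mathrm{FP}+\mathrm{FN})/(|\mathbf y|+\mathrm{FP})$, so it increases by at most $X/(|\mathbf y|+\mathrm{FP}(\mathbf y,\mathbf b))\le X/(D+X)$. F1 loss equals $L_J/(2-L_J)$, an increasing 2-Lipschitz function of $L_J$.

In the general case, the increase $I$ satisfies $I\le1$ and $I\le\lambda X/(D+1)$. Hence $I(D+X)\le\lambda X+X$. ■

**Proof of Lemma 5** If $H$ is empty, take $\{\tilde{\mathbf y}\}$. Otherwise let $n=|H|$ and $G_{lj}=\mathrm E[\mathbf y[l]\mathbf y[j]]$ for $l,j\in H$. For $\mathbf v\in[-1,1]^H$, put $f_{\mathbf v}(j)=(G\mathbf v)_j/n$. Call the pivots $j_1,\dots,j_m$ *good* if

$$
\sup_{\mathbf v}\Big(\frac1n\sum_{j\in H}|f_{\mathbf v}(j)|-\frac1m\sum_{i=1}^m|f_{\mathbf v}(j_i)|\Big)\le\tau.
$$

The supremum is nonnegative. By symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9), its mean is at most $(2/m)\,\mathrm E\sup_{\mathbf v}\sum_i\sigma_if_{\mathbf v}(j_i)$, where the $\sigma_i$ are independent uniform signs.

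Now $f_{\mathbf v}(j)$ is the inner product in $L^2(p)$ of $\mathbf y[j]$ and $\mathbf v\cdot\mathbf y/n$, both of norm at most $1$. So the mean is at most $(2/m)\,\mathrm E\|\sum_i\sigma_i\mathbf y[j_i]\|\le2/\sqrt m$. The pivots are therefore good with the stated probability. Goodness depends only on $G$, so with exact marginals and $m>4/\tau^2$ we can fix good pivots.

Round the estimates to multiples $\hat G_{lj_i}\in[0,1]$ of $\tau$, with total error at most $2\tau$. Give label $l$ the *type* $(1,\hat G_{lj_1},\dots,\hat G_{lj_m})$. There are at most $M=(1/\tau+1)^m$ types. Let $b_0=\lceil\tau n/M\rceil$, and call a subset of $H$ *aligned* if its number of labels of each type is a multiple of $b_0$.

The sum of the types over an aligned subset is $b_0\tau$ times an integer vector with entries in $[0,M/\tau^2]$. There are thus at most $(M/\tau^2+1)^{m+1}$ such sums. Dynamic programming over the types finds one subset for each attainable sum, within the stated time. Extend these subsets by $\tilde{\mathbf y}$ outside $H$. They form the net.

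Any $\mathbf a'\cap H$ becomes aligned after deleting at most $M(b_0-1)\le\tau n$ labels. Let $\mathbf b$ be the net member with the resulting sum, and let $\mathbf v=\mathbf b-\mathbf a'$. Then $|\mathbf v\cdot\mathbf 1|\le\tau n$, and $|f_{\mathbf v}(j_i)|\le3\tau$ for every $i$. For good pivots,

$$
(\mathrm E|\mathbf v\cdot\mathbf y|)^2\le\mathbf v^\top G\mathbf v\le n\sum_{j\in H}|f_{\mathbf v}(j)|\le4\tau n^2.
$$

Finally, $\xi=|\mathbf v\cdot(\mathbf 1-\mathbf y)|+|\mathbf v\cdot\mathbf y|$, so $\mathrm E\,\xi\le\tau n+4\sqrt\tau\,n\le\delta n$. ■

**Proof of Lemma 8** Write $P(\theta)=\sum_{i<k}a_i\theta^i$. Its coefficients in the basis $T_i(1-2\theta)$ are at most $2$ in absolute value, so $A:=\sum_i|a_i|=2^{O(k)}$.

Draw $j_1,\dots,j_{k-1}$ independently from $w$, and let $F=\sum_ia_iz_{j_1}\cdots z_{j_i}$. For each $\mathbf y$, this has mean $P(\theta)$ and absolute value at most $A$. The average $\bar F$ of $m$ independent copies therefore satisfies $\mathrm E_p|\bar F-P(\theta)|\le A/\sqrt m$ in expectation. This one quantity bounds $|\mathrm E_p[\chi_l\bar F]-\mathrm E_p[\chi_lP(\theta)]|$ for all $l$ simultaneously.

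Each $\mathrm E_p[\chi_lF]$ can be read from a $k$-labelset containing $\{l,j_1,\dots,j_{k-1}\}$, with error at most $2A\tau_0$. ■

**Proof of Lemma 12** Write $\mathsf B_\theta$ for the law of independent bits of bias $\theta$, and $[\mathbf u]$ for the point mass at $\mathbf u$.

(i) For $0\le i\le k$, let $\theta_i=\gamma_k^{-1}\sin^2(i\pi/(2k+2))$. Let $u_i=1$ for even $i$ and $u_i=0$ for odd $i$. The nodes increase from $0$ and lie in $[0,1]$, and $\theta_i=1$ only when $i=k$ is odd. Thus $u_i-\theta_i$ has sign $(-1)^i$, and so does $\prod_{j\ne i}(\theta_j-\theta_i)$. Give $(\theta_i,u_i)$ a probability $\pi_i$ proportional to

$$\Big((u_i-\theta_i)\prod_{j\ne i}(\theta_j-\theta_i)\Big)^{-1}>0.$$

Then $\mathrm E[(u-\theta)f(\theta)]$ is a multiple of the $k$-th divided difference of $f$. It vanishes when $\deg f\le k-1$, which proves (4) and also gives $\mathrm E\,\Phi(u,\theta)=\varepsilon_k$.

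Since $Q(\theta_i)=1-u_i$, (3) gives $\Phi(u_i,\theta_i)=0$ for all $i\ge1$. When $\theta_k=1$, this uses $Q'(1)=\gamma_kT_{k+1}'(-\cos\frac\pi{k+1})=0$. As $\Phi(1,0)=1$, we conclude that $\pi_0=\varepsilon_k$.

(ii) Let $n=k+r$ and $\theta_i=\sin^2(i\pi/(2n))$ for $0\le i\le n$. Let $\omega_0=\omega_n=1/2$, and $\omega_i=1$ otherwise. If $\deg f<n$, then $f(\sin^2(t/2))$ is a cosine polynomial of degree less than $n$, so $\sum_i(-1)^i\omega_if(\theta_i)=0$. Hence the numbers $\lambda_i=(-1)^i\omega_i(1-\theta_i)^r$ satisfy $\sum_{i<n}\lambda_i\theta_i^m=0$ for $m\le k-1$.

Let $M_i=r\omega_i$ for even $i$, and $M_i=(1-\theta_i)/\theta_i$ for odd $i$. At each node $\theta_i$ with $i<n$, place the measure

$$M_i\mathsf B_{\theta_i}+\lambda_i\sum_{j=1}^r\big([\mathbf e_j]-[\mathbf 0]\big),$$

where the $\mathbf e_j$ are the unit vectors. It is nonnegative, because the subtraction exactly cancels the mass at $\mathbf 0$ for even $i$ and the mass at each $\mathbf e_j$ for odd $i$. The second term affects (4) only when $|S|=1$, and then its total effect is $\sum_i\lambda_i\theta_i^m=0$.

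At $\theta=0$ the measure is $\frac12\sum_j[\mathbf e_j]$. Using $\cot x\le1/x$, the total mass is at most

$$\frac{rn}2+\sum_{i\text{ odd}}\Big(\frac{2n}{i\pi}\Big)^2\le\frac{n(n+r)}2.$$

Normalizing proves the claim.

(iii) Let $r=4k^2h^2$ and $\mathcal X=\{2,3\}\cup\{1^2,\dots,k^2\}$. The Lagrange weights $\ell_x=\prod_{x'\in\mathcal X\setminus\{x\}}x'/(x'-x)$ satisfy $f(0)=\sum_x\ell_xf(x)$ whenever $\deg f\le k$. We have

$$
|\ell_{i^2}|=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.
$$

Also $|\ell_2|$ and $|\ell_3|$ are bounded by absolute constants, because $\prod_{i\ge2}(1-3/i^2)^{-1}$ converges. Therefore, with $M_x=40|\ell_x|\sqrt x$, the sum $M=\sum_xM_x$ is bounded by an absolute constant.

For $x\in\mathcal X\cup\{0\}$, put $\theta_x=x/(4k^2)\le1/4$. Define a distribution $\nu_x$ on $\{0,1\}^r$ by choosing $j$ uniformly from $\{1,\dots,h\}$ and then choosing a uniform vector with $xh^2+j$ ones. Place $\nu_0$ at $\theta=0$, and place

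$$M_x\mathsf B_{\theta_x}-\ell_x\nu_x\tag{6}$$

at $\theta_x$ for each $x\in\mathcal X$.

We first check that (6) is nonnegative. The number of ones under $\mathsf B_{\theta_x}$ has mean and mode $n=xh^2$, and variance at most $n$. By Chebyshev's inequality, the mode has probability at least $3/(20\sqrt n)$. For $1\le j\le h$, the ratio of the probabilities of $n+j$ and $n$ is

$$\prod_{i=1}^j\Big(1-\frac{i-1}{r-n}\Big)\Big(1+\frac in\Big)^{-1}\ge\frac1{2e},$$

since $r-n\ge n\ge h^2$. So $n+j$ has probability at least $1/(40h\sqrt x)$. Both measures are uniform on vectors of a given weight, and hence $\nu_x\le40\sqrt x\,\mathsf B_{\theta_x}$ pointwise, as required.

Next, the integral of $\theta_x^m\prod_{j\in S}\mathbf u[j]$ against $\nu_x$ is a polynomial in $x$ of degree at most $m+|S|$. When $m+|S|\le k$, the contributions of $\nu_0$ and of the terms $-\ell_x\nu_x$ therefore cancel. What remains is $\sum_xM_x\theta_x^{m+|S|}$, which depends only on $m+|S|$. Thus the total mass is $M$, and (4) holds after normalization. The mass of the disguise is

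$$\frac{h+1}{2rM}\ge\frac1{8Mk^2h}.\qquad■$$
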